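# When the Elders Know Best: An Asymptotic Threshold for Laplace vs Other Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersson, Pagh, Steiner and Torkamani showed that Laplace noise can be preferable to Gaussian noise under $(\varepsilon,\delta)$-differential privacy, and asked which noise distribution is best for a given factorization. We study this question for squared error, with $\varepsilon\le1$ and $\delta/\varepsilon\to0$. Our first two results concern independent noise that is large compared to the sensitivity of each coordinate. That size condition is automatic when $\varepsilon\to0$, and for i.i.d. noise on trees of growing height.

First, if one individual affects at most $h$ measurements and $\delta\le\varepsilon e^{-(2-\gamma)h}$, where $\gamma$ is Euler's constant, then no such noise asymptotically beats Laplace noise calibrated to *pure* differential privacy. The constant $2-\gamma$ is sharp. For the 19-ary tree of Andersson et al., with fixed $\varepsilon$ and $\delta=T^{-c}$, Laplace is an asymptotically optimal i.i.d. noise exactly when $c\ge(2-\gamma)/\ln19\approx0.483$.

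Second, one fixed Huber distribution can replace any such noise, for every query, at a factor $1.214$ in variance. No distribution achieves the factor $1.21$.

Finally, for histograms with unbounded counts, in the limit of many bins, the same threshold decides whether the Laplace mechanism is asymptotically optimal among all mechanisms.

## 1 Introduction

Many differentially private (DP) algorithms are specified by two choices: which quantities to measure, and what noise to add to them. To release linear queries $A\mathbf x$ of a bit vector $\mathbf x$, a *factorization mechanism* writes $A=LR$, releases $R\mathbf x+\mathbf Z$ privately, and multiplies by $L$. If the coordinates of $\mathbf Z$ are independent and centered, the mean squared error depends on the noise only through their variances $\sigma_j^2$.

Andersson, Pagh, Steiner and Torkamani [5] designed a tree factorization for continual counting and used it to argue for Laplace noise when $\delta$ is small. They closed by asking which distribution minimizes the error for a given factorization and given $\varepsilon,\delta$. They expected that neither Laplace nor Gaussian noise is always the answer.

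To state the question, let $K=-K\subset\mathbb R^d$ be the set of differences between the measurements on neighboring inputs. For a factorization, $K=\{\pm R\mathbf e_i\}$. Put $\Delta_p=\sup_{\mathbf v\in K}\|\mathbf v\|_p$. The noise $\mathbf Z$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathbf Z+\mathbf v\in E]\le e^\varepsilon\Pr[\mathbf Z\in E]+\delta$$
for all $\mathbf v\in K$ and all events $E$. Let $\mathrm{opt}(K,\varepsilon,\delta)$ be the infimum of the per-coordinate variance of private i.i.d. noise. Competing noise may be discrete, asymmetric or bounded.

### 1.1 Our contributions

**All results are asymptotic.** They concern a sequence of instances, of arbitrary dimensions, with
$$0<\varepsilon\le1\qquad\text{and}\qquad\ell:=\ln(\varepsilon/\delta)\to\infty .$$
Call independent noise *wide* if $\sup_{\mathbf v\in K}\max_j|v_j|/\sigma_j\to0$. Private noise is automatically wide if $\varepsilon\to0$, or if it is i.i.d. and $\Delta_\infty/\Delta_2\to0$ (Lemma 8). Some such condition is needed, since staircase noise beats Laplace noise on a single count at fixed $\varepsilon$ [13].

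Our first result says that below an explicit value, $\delta$ is of no use to any such noise. Let $\gamma=0.577\ldots$ be Euler's constant.

**Theorem 1.** *Suppose that every $\mathbf v\in K$ has at most $h$ nonzero entries and that $\ell\ge(2-\gamma)h$. If independent noise with variances $\sigma_j^2$ is wide and $(\varepsilon,\delta)$-private, then independent Laplace noise with variances $(1+o(1))\sigma_j^2$ is $(\varepsilon,0)$-private.*

The constant is sharp, even if Laplace noise is itself given the best possible $(\varepsilon,\delta)$ calibration.

**Theorem 2.** *Let $K\subset\{0,\pm1\}^d$, and let $h$ be the largest number of nonzero entries of a vector in $K$. Suppose $\ell/h\to r\in(0,\infty)$. Then*
$$\mathrm{opt}(K,\varepsilon,\delta)=(V(r)+o(1))\,h^2/\varepsilon^2,$$
*where $V$ is given by the variational formula (6). Moreover:*

1. *If $r\ge2-\gamma$, then $V(r)=2$, so the $\varepsilon$-DP Laplace mechanism is asymptotically optimal among i.i.d. noises.*
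2. *If $r<2-\gamma$, then optimally calibrated Laplace noise is suboptimal by a factor bounded away from 1.*
3. *For every $r$, optimally calibrated Gaussian noise is suboptimal by a factor bounded away from 1.*

For example, at $r=1$ both Laplace and Gaussian noise have constant $2$, while logistic noise shows $V(1)<1.75$.

For the $k$-ary tree mechanism of [5] on $T$ time steps, $R$ is a 0/1 matrix with $h=\lceil\log_k2T\rceil$. So $\delta=T^{-c}$ corresponds to $r=c\ln k$.

**Corollary 3.** *Fix $\varepsilon\le1$, an odd $k\ge3$ and $c>0$, and let $\delta=T^{-c}$. As $T\to\infty$, Laplace is an asymptotically optimal i.i.d. noise for the factorization of [5] if and only if $c\ge(2-\gamma)/\ln k$. For $k=19$ the threshold is $0.4832\ldots$.*

Our second contribution bounds what can be gained by tailoring the distribution to the query. In [5], Laplace noise replaces Gaussian noise at a factor approaching 2 in variance. We replace *every* wide independent noise at a much smaller cost. *Huber noise* with threshold $t$ is any rescaling of the density proportional to $e^{-x^2/2}$ for $|x|\le t$ and to $e^{t^2/2-t|x|}$ for $|x|>t$.

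**Theorem 4.** *There is a threshold $t=1.175\ldots$ with the following property. If independent noise with variances $\sigma_j^2$ is wide and $(\varepsilon,\delta)$-private for $K$, then eventually so is independent Huber noise with variances $1.214\,\sigma_j^2$.*

*Conversely, let $\varepsilon\to0$, $K_1=\{\pm1\}$ and $K_2=\{\pm(1,\dots,1)\}\subset\mathbb R^{\lceil\ell^2\rceil}$. Eventually no distribution, even one depending on $\varepsilon$ and $\delta$, can be rescaled for each $i=1,2$ to give private i.i.d. noise for $K_i$ with variance at most $1.21\,\mathrm{opt}(K_i,\varepsilon,\delta)$.*

Finally, we remove independence and additivity for a standard problem. Call histograms $\mathbf x,\mathbf x'\in\mathbb Z_{\ge0}^d$ neighbors if one is obtained from the other by adding 1 to at most $h$ bins. Let $\mathrm{err}_d$ be the infimum of $\sup_{\mathbf x}\frac1d\mathbb E\|\mathcal M(\mathbf x)-\mathbf x\|_2^2$ over all $(\varepsilon,\delta)$-DP mechanisms $\mathcal M$.

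**Theorem 5.** *If $\ell/h\to r\in(0,\infty)$, then $\liminf_{d\to\infty}\mathrm{err}_d$ and $\limsup_{d\to\infty}\mathrm{err}_d$ both equal $(V(r)+o(1))h^2/\varepsilon^2$.*

### 1.2 Overview of technical ideas

**Scores indexed by quantiles.** For a small shift, the privacy loss is close to a weighted sum of the scores $-f'/f$ of the noise coordinates. We regard each score as a function of the *quantile* of the noise. In these coordinates both the variance and the linearized privacy constraint are convex. This lets us turn arbitrary noise into symmetric log-concave noise whose score takes finitely many values. For such noise the Chernoff bound is tight.

**The threshold.** The Cauchy–Schwarz inequality gives a linear lower bound on the score that holds for every noise of given variance and is tight for Laplace noise. Its coefficients form a probability density on quantiles, with relative entropy $2-\gamma$. An adversary who may use events of probability $e^{-(2-\gamma)h}$ can tilt all $h$ coordinates to this density, and then sees at least the worst-case loss of Laplace noise. For larger $\delta$, the logarithm of the same density gives a direction in which Laplace noise can be improved.

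**One noise for all queries.** The linear bounds that are tight at Laplace and at Gaussian noise give lower bounds on all even moments of a score. A single Huber score lies below all of them.

### 1.3 Related work

The closest work is by Gilani et al. [14]. They optimize Rényi divergence numerically and find noise that beats both Laplace and Gaussian noise for moderately many compositions. Canonne, Kamath and Steinke [10] compare the discrete versions of those two distributions numerically. To our knowledge, neither the threshold of Theorem 2 nor a guarantee like Theorem 4 was known.

Other regimes are better understood. For one query, see the staircase and truncated Laplace mechanisms [13, 12]. For many compositions at fixed $\delta$, which corresponds to $r=0$, the optimum is governed by relative entropy or Fisher information [3, 4, 11]. Wei, Bienstock and Polychroniadou [20] study the optimality of Gaussian noise when $K$ is a high-dimensional Euclidean ball. Vinterbo [19] calibrates symmetric log-concave noise, including logistic noise. Huber's distribution [17] was used for private matrix completion in [15].

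For continual counting, Arkhipov and Kalinin [6] lowered the leading constant of [5] from $0.1236$ to $0.0710$ by changing the factorization. Harrison and Leeman [16] determined the optimal error up to constant factors. We keep the factorization fixed and optimize the noise.

Several of our tools are standard. Describing a density as a function of the quantile is classical; see Bobkov [9]. The quantity $\rho_\ell$ below is the Chernoff bound of the moments accountant [1], also called entropic value-at-risk [2]. Lemma 10 is a uniform version of Cramér's tilting argument. Reductions to input-independent noise, as in Section 6, appear in [8].

## 2 Preliminaries

Throughout, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$, and a function on $(0,1)$ is identified with its value at $U$. We write $\phi,\Phi$ for the standard normal density and distribution function. All noise has finite variance. Coordinates that vanish on all of $K$ are ignored.

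By [7], $\mathcal N(0,\sigma^2)$ noise is private if and only if $\mathbb E(1-e^{\varepsilon-Y})_+\le\delta$, where $Y\sim\mathcal N(\mu^2/2,\mu^2)$ and $\mu=\Delta_2/\sigma$. By the Gaussian tail estimate, the least private Gaussian variance in our regime is
$$(2+o(1))\,\ell\Delta_2^2/\varepsilon^2. \tag{1}$$

A positive continuous density $f$ with quantile function $Q$ has *profile* $I=f\circ Q=1/Q'$. By Hoeffding's covariance identity, its variance is
$$\mathcal V(I)=\int_0^1\!\!\int_0^1\frac{\min(u,u')-uu'}{I(u)I(u')}\,du\,du'. \tag{2}$$
This functional is decreasing and convex in $I$.

**Definition 6.** A *score* is a bounded, nondecreasing, nonzero function $s$ on $(0,1)$ with $s(1-u)=-s(u)$. Put
$$I_s(u)=\int_u^1s,\qquad Q_s(u)=\int_{1/2}^u\frac1{I_s},\qquad\sigma(s)^2=\mathcal V(I_s).$$
The *noise with score $s$* is $Q_s(U)$.

This noise is symmetric and log-concave. It has variance $\sigma(s)^2$, and its density satisfies $-(\ln f)'\circ Q_s=s$. Multiplying $s$ by $a>0$ divides the noise by $a$. We use three examples.

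- Standard Laplace noise has score $s_0(u)=\operatorname{sgn}(u-\frac12)$, profile $\min(u,1-u)$ and variance 2.
- Standard logistic noise has score $2u-1$ and variance $\pi^2/3$.
- Unscaled Huber noise $H$ has score equal to $H$ clipped to $[-t,t]$. Its density on $[-t,t]$ is $\phi/\zeta$, where $\zeta=2\Phi(t)-1+2\phi(t)/t\ge1$. With $p=\Pr[|H|>t]=2\phi(t)/(t\zeta)$, its variance is $1+p+2p/t^2$.

For a bounded random variable $X$, define
$$\rho_\ell(X)=\inf_{\theta>0}\frac{\ell+\ln\mathbb Ee^{\theta X}}{\theta}.$$
This is positively homogeneous and at most $\operatorname{ess\,sup}X$. If $\mathbb EX=0$ and $\ell'\le\ell$, then $(\ell'/\ell)\rho_\ell\le\rho_{\ell'}\le\rho_\ell$.

Given scores $s_j$, write $X_{\mathbf v}=\sum_jv_js_j(U_j)$. For probability densities $q_j$ on $(0,1)$, the Gibbs variational inequality gives
$$\sum_j\mathbb E[q_j\ln q_j]\le\ell\quad\Longrightarrow\quad\rho_\ell(X_{\mathbf v})\ge\sum_jv_j\mathbb E[q_js_j]. \tag{3}$$

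The next two lemmas control second-order terms.

**Lemma 7.** *If $\sigma_j\ge\sigma(s_j)$ and $b_j=|v_j|/\sigma_j$, then*
$$\|\mathbf b\|_2^2\le2\rho_\ell(X_{\mathbf v})\max\{\|\mathbf b\|_\infty,\|\mathbf b\|_2/\sqrt\ell\}.$$
*In particular, $\|\mathbf b\|_2\le2\rho_\ell(X_{\mathbf v})$ for $\ell\ge1$.*

*Proof.* A density bounded by $m$ has variance at least $1/(12m^2)$. The maximum of $I_s$ is at $1/2$, so $\mathbb E|s|=2I_s(1/2)\ge1/(2\sigma(s))$. Let $\kappa$ be the reciprocal of the maximum in the statement. Apply (3) with $q_j=1+\kappa b_j\operatorname{sgn}(v_j)s_0$, for which $\mathbb E[q_j\ln q_j]\le\kappa^2b_j^2$. This gives $\rho_\ell(X_{\mathbf v})\ge\kappa\|\mathbf b\|_2^2/2$. ∎

**Lemma 8.** *If independent noise is $(\varepsilon,\delta)$-private with $\varepsilon\le1$ and $\delta\le\varepsilon/10$, then $\sum_jv_j^2/\sigma_j^2\le48\varepsilon$ for all $\mathbf v\in K$.*

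*Proof.* Add the privacy inequalities for an event and its complement. This bounds the total variation distance between $\mathbf Z$ and $\mathbf Z+\mathbf v$ by $\varepsilon/2+\delta\le0.6\varepsilon$. Put $b_j=|v_j|/\sigma_j$, and let $m$ be the midpoint of the means of $Z_j$ and $Z_j+v_j$. Thresholding at $m$ and using Chebyshev's inequality shows that the distance is at least $1-8/b_j^2$. Hence $b_j^2\le20$.

Let $f_0,f_1$ be the densities of $Z_j,Z_j+v_j$ with respect to a common measure, and let $a_j=\int\sqrt{f_0f_1}$. By Cauchy–Schwarz,
$$v_j^2=\Big(\int(x-m)(f_1-f_0)\Big)^2\le2(1-a_j)(4\sigma_j^2+v_j^2).$$
So $1-a_j\ge b_j^2/48$. The claim follows from $\prod_ja_j\ge1-0.6\varepsilon\ge e^{-\varepsilon}$. ∎

## 3 From noise to scores

We show that the condition $\rho_\ell(X_{\mathbf v})\le\varepsilon$ is asymptotically sufficient for privacy, and that nothing is lost by imposing it.

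### 3.1 A sufficient condition

**Proposition 9.** *Fix $B,\eta>0$. Suppose the scores satisfy $\|s_j\|_\infty\sigma(s_j)\le B$, the independent noise with these scores is wide, and $\rho_\ell(X_{\mathbf v})\le(1-\eta)\varepsilon$ for all $\mathbf v\in K$. Then this noise is eventually $(\varepsilon,\delta)$-private.*

*Proof.* Let $e^{-G_j}$ be the density of $Z_j$. The privacy loss is $Y=\sum_jY_j$, where $Y_j=G_j(Z_j+v_j)-G_j(Z_j)$. It suffices to show $\mathbb E(Y-\varepsilon)_+\le\delta$.

Put $\beta_j=|v_j|\|s_j\|_\infty$, which is eventually at most 1, and let $g=\exp(\theta v_jG_j')$. By Jensen's inequality,
$$\mathbb Eg(Z_j)\ge1\qquad\text{and}\qquad\mathbb Ee^{\theta Y_j}\le\int_0^1\mathbb Eg(Z_j+av_j)\,da.$$
The density ratio of $Z_j+av_j$ to $Z_j$ is within $e^{\beta_j}-1\le2\beta_j$ of 1. Using $|e^y-1|\le|y|(1+e^y)/2$, we get
$$\mathbb Eg(Z_j+av_j)-\mathbb Eg(Z_j)\le2\beta_j\,\mathbb E|g(Z_j)-1|\le2\theta\beta_j^2\,\mathbb Eg(Z_j).$$
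Therefore $\rho_\ell(Y)\le\rho_\ell(X_{\mathbf v})+2\sum_j\beta_j^2$. By Lemma 7 and wideness, the last sum is $o(\varepsilon)$ uniformly in $\mathbf v$.

So eventually some $\theta$ satisfies $\ell+\ln\mathbb Ee^{\theta Y}\le\theta\varepsilon$. Since $\mathbb EY\ge0$, this forces $1/\theta\le\varepsilon/\ell\le\varepsilon$. Hence
$$\mathbb E(Y-\varepsilon)_+\le\theta^{-1}\mathbb Ee^{\theta(Y-\varepsilon)}\le\varepsilon e^{-\ell}=\delta.\qquad∎$$

### 3.2 A matching necessary condition

**Lemma 10.** *Fix $N$ and $\eta\in(0,1)$. Let $X$ be a finite sum of independent centered variables, each a function of a uniform variable on $N$ points. If $\ell\ge\ell_0(N,\eta)$, then*
$$\Pr[X\ge(1-\eta)\rho_\ell(X)]\ge e^{-(1+\eta)\ell}.$$

*Proof.* This is immediate if $\Pr[X=\max X]\ge e^{-\ell}$. Otherwise let $q=e^{\theta X}/\mathbb Ee^{\theta X}$. As $\theta$ goes from $0$ to $\infty$, the entropy $\mathbb E[q\ln q]$ moves continuously from $0$ to $-\ln\Pr[X=\max X]>\ell$. Choose $\theta$ so that it equals $\ell$.

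The density $q$ is a product of densities $q_j\le N$. On $[0,N]$ we have $x\ln^2x\le C_N(x\ln x-x+1)$. So under the tilted measure, $\ln q$ has mean $\ell$ and variance at most $C_N\ell$. For large $\ell$, the event $|\ln q-\ell|\le\eta\ell/2$ has tilted probability at least $1/2$. Its original probability is then at least $\frac12e^{-(1+\eta/2)\ell}\ge e^{-(1+\eta)\ell}$. On this event,
$$X=\frac{\ln q+\ln\mathbb Ee^{\theta X}}\theta\ge(1-\eta)\rho_\ell(X).\qquad∎$$

**Proposition 11.** *For every $\eta>0$ there are $B,N$ with the following property. If independent noise is wide and $(\varepsilon,\delta)$-private, then there are scores $s_j$ such that eventually*
$$\sigma(s_j)\le(1+\eta)\sigma_j\qquad\text{and}\qquad\rho_\ell(X_{\mathbf v})\le(1+\eta)\varepsilon\quad\text{for all }\mathbf v\in K.$$
*The function $\sigma_js_j$ is bounded by $B$, is constant on each of $N$ equal intervals, and depends only on $\eta$ and the law of $Z_j/\sigma_j$.*

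*Proof.* Rescale the coordinates so that $\sigma_j=1$. It suffices to take $\eta$ small and prove the bounds with $1+O(\eta)$.

*Step 1: smoothing.* Put $M=2/\eta$, and add independent logistic noise of scale $1/M$ to every coordinate. This preserves privacy and leaves the variance below $1+\eta^2$. The logistic density satisfies $|f'|\le Mf$ and $|f''|\le M^2f$, and both inequalities survive convolution. So the new densities $e^{-G_j}$ have $|G_j'|\le M$ and $G_j''\le2M^2$.

Let $g_j$ be $G_j'$ composed with the quantile function. It has mean zero, and the profile is $I_j(u)=\int_u^1g_j$. Put $X=\sum_jv_jg_j(U_j)$. By Taylor's theorem, the likelihood ratio of $\mathbf Z+\mathbf v$ to $\mathbf Z$, evaluated at $\mathbf Z$, is at least $\exp(X-M^2\|\mathbf v\|_2^2)$. Since $(e^y-e^\varepsilon)_+\ge(y-\varepsilon)_+$, privacy for $\pm\mathbf v$ gives
$$\mathbb E(\pm X-\varepsilon')_+\le\delta,\qquad\varepsilon'=\varepsilon+M^2\|\mathbf v\|_2^2. \tag{4}$$

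*Step 2: sorting.* Replace each $g_j$ by its nondecreasing rearrangement. The law of $X$ is unchanged. The profile $\int_u^1g_j$ can only increase, so $\mathcal V$ does not increase.

*Step 3: symmetrizing.* Replace $g_j(u)$ by $(g_j(u)-g_j(1-u))/2$, which is a score. The profile becomes $(I_j(u)+I_j(1-u))/2$, so by convexity $\mathcal V$ does not increase. The new $X$ is the average of a copy of $X$ and a copy of $-X$. So (4) persists, again by convexity.

*Step 4: discretizing.* For even $N$, obtain $s_j$ by averaging $g_j$ over each of $N$ equal intervals. Then $X_{\mathbf v}$ is a conditional expectation of $X$, so it satisfies (4).

The new profile interpolates $I_j$ linearly. It differs from $I_j$ by at most $M/N$ and has the same value at $1/2$. That value is at least $1/\sqrt{12(1+\eta^2)}\ge1/4$. By concavity, both profiles are at least $\frac12\min(u,1-u)$. Thus the integrand in (2) is at most four times the integrable one for Laplace noise.

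Choose $a=a(\eta)$ so that the region outside $[a,1-a]^2$ contributes at most $\eta$. On $[a,1-a]$, the ratio of the profiles is within $2M/(aN)$ of 1. So $\sigma(s_j)\le1+O(\eta)$ for a suitable $N=N(\eta)$.

*Step 5: the tail.* Apply Lemma 10 with $(1-\eta)\ell$ in place of $\ell$. It gives $X_{\mathbf v}\ge(1-\eta)^2\rho_\ell(X_{\mathbf v})$ with probability at least $e^{-(1-\eta^2)\ell}$. By (4),
$$(1-\eta)^2\rho_\ell(X_{\mathbf v})\le\varepsilon+M^2\|\mathbf v\|_2^2+\varepsilon e^{-\eta^2\ell}.$$
We have $\|\mathbf v\|_\infty\to0$ by wideness, and $\|\mathbf v\|_2\le7$ by Lemma 8. So Lemma 7 gives $\|\mathbf v\|_2^2=o(\rho_\ell(X_{\mathbf v}))$, uniformly in $\mathbf v$. The claim follows. ∎

Together, the two propositions characterize the best i.i.d. noise for a given factorization.

**Corollary 12.** *If $\varepsilon\to0$ or $\Delta_\infty/\Delta_2\to0$, then*
$$\mathrm{opt}(K,\varepsilon,\delta)=\frac{1+o(1)}{\varepsilon^2}\,\inf_s\ \sup_{\mathbf v\in K}\ \sigma(s)^2\,\rho_\ell\Big(\sum_jv_js(U_j)\Big)^2 .$$

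*Proof.* The lower bound follows from Lemma 8 and Proposition 11.

For the upper bound, take a near-minimizer with $\sigma(s)=1$, and add logistic noise of scale $\eta/2$ to its noise. The sum is symmetric and log-concave, with variance at most $1+\eta^2$ and score bounded by $2/\eta$. Its score is the conditional expectation of the old score given the sum, so $\rho_\ell$ does not increase. Rescale so that $\sup_{\mathbf v}\rho_\ell=(1-\eta)\varepsilon$. Lemma 7 gives $\Delta_2/\sigma\le2\varepsilon$, so the noise is wide and Proposition 9 applies. Now let $\eta\to0$. ∎

## 4 Proving Theorems 1 and 2

### 4.1 A linear lower bound on scores

**Lemma 13.** *Let $f_*$ be a positive, continuous, symmetric density with variance $\sigma_*^2$ and quantile function $Q_*$. Let $\tau(x)=f_*(x)^{-1}\int_x^\infty yf_*(y)\,dy$ be its Stein kernel, and let $\psi(x)=\int_0^x\tau$. Then every score $s$ satisfies*
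$$\mathbb E[\psi(Q_*)\,s]\ge\sigma_*^3/\sigma(s),$$
*with equality if $s$ is the score of $f_*$.*

*Proof.* Let $I_*$ be the profile of $f_*$, and put $J(u)=\int_u^1Q_*=\tau(Q_*(u))I_*(u)$. Tonelli's theorem on $(1/2,1)$, together with symmetry, gives
$$\mathbb E[\psi(Q_*)s]=\int_0^1\frac{JI_s}{I_*^2},\qquad\mathbb E[Q_sQ_*]=\int_0^1\frac J{I_s},\qquad\sigma_*^2=\int_0^1\frac J{I_*}.$$
Two applications of Cauchy–Schwarz yield
$$\sigma_*^4\le\mathbb E[\psi(Q_*)s]\;\mathbb E[Q_sQ_*]\le\mathbb E[\psi(Q_*)s]\;\sigma(s)\sigma_*.$$
Both are equalities when $I_s=I_*$. ∎

### 4.2 Small $\delta$

For the rest of this section, $x=Q_{s_0}(U)$ is standard Laplace. Its Stein kernel is $1+|x|$. Put $w=(x^2+2|x|)/4$, so that $|\psi|=2w$ and $\mathbb Ew=1$. Then $q=2w\mathbf 1_{x>0}$ is a probability density on $(0,1)$, and Lemma 13 reads
$$\mathbb E[qs]=\mathbb E[w|s|]\ge\sqrt2/\sigma(s). \tag{5}$$

**Lemma 14.** $\mathbb E[q\ln q]=\ln2+\mathbb E[w\ln w]=2-\gamma$.

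*Proof.* For $x>0$, the function $we^{-x}$ has antiderivative $-(x+2)^2e^{-x}/4$. Integration by parts gives
$$\int_0^\infty we^{-x}\ln(x+2)\,dx=\ln2+\tfrac34.$$
Also,
$$\int_0^\infty we^{-x}\ln x\,dx=\frac{\Gamma'(3)+2\Gamma'(2)}4=\tfrac54-\gamma.$$
Adding these and subtracting $\ln4$ gives $\mathbb E[w\ln w]=2-\gamma-\ln2$. ∎

*Proof of Theorem 1.* Take the scores from Proposition 11, and fix $\mathbf v\in K$. In (3), use $q(u)$ where $v_j>0$, use $q(1-u)$ where $v_j<0$, and use 1 elsewhere. The total entropy is at most $(2-\gamma)h\le\ell$. By (5),
$$\sum_j\frac{\sqrt2\,|v_j|}{\sigma_j}\le(1+\eta)\rho_\ell(X_{\mathbf v})\le(1+\eta)^2\varepsilon.$$
The left side is the worst-case privacy loss of Laplace noise with variances $\sigma_j^2$. Since $\eta$ is arbitrary, the theorem follows. ∎

### 4.3 Larger $\delta$

Define
$$V(r)=\inf_s\ \sigma(s)^2\rho_r(s)^2. \tag{6}$$

**Lemma 15.** *If $0<r<2-\gamma$, then $V(r)<2\rho_r(s_0)^2$.*

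*Proof.* Let $g$ be a bounded nondecreasing function of $|x|$. For small $\alpha>0$, the function $s_\alpha=s_0(1+\alpha g)$ is a score. Its profile is $I_{s_0}+\alpha D$, where $D(u)=\int_u^1s_0g$ and $|D|\le\|g\|_\infty I_{s_0}$.

Let $J$ be as in Lemma 13 for the Laplace density. Then $J(u)=\int_0^1(\min(u,u')-uu')/I_{s_0}(u')\,du'$. Expanding (2) gives
$$\sigma(s_\alpha)^2=2-2\alpha\int_0^1\frac{JD}{I_{s_0}^2}+O(\alpha^2)=2\big(1-2\alpha\,\mathbb E[wg]\big)+O(\alpha^2). \tag{7}$$

Suppose first that $r\ge\ln2$. Then $\rho_r(s_0)=1$. Taking $\theta=1/\alpha$,
$$\rho_r(s_\alpha)\le\alpha\big(r+\ln\mathbb E\cosh(1/\alpha+g)\big)=1+\alpha\big(r-\ln2+\ln\mathbb Ee^g\big)+o(\alpha).$$
By (7), it suffices to find $g$ with $r-\ln2+\ln\mathbb Ee^g-\mathbb E[wg]<0$. Let $g$ be $\ln w$ clipped to $[-m,m]$. By Lemma 14, the expression tends to $r-(2-\gamma)<0$ as $m\to\infty$.

Now suppose that $r<\ln2$. The function $(r+\ln\cosh\theta)/\theta$ diverges at 0 and tends to 1 from below, so it has a minimizer $\theta$. Take $g=\mathbf 1_{|x|>\ln2}-\frac12$, for which $\mathbb Eg=0$ and $\mathbb E[wg]>0$. Then $\mathbb Ee^{\theta s_\alpha}=\cosh\theta+O(\alpha^2)$, while (7) decreases at first order. ∎

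**Lemma 16.** *For every $r>0$, we have $V(r)<2r$ and $V(r)\le\frac{\pi^2}3(1-2e^{-1-r})^2$.*

*Proof.* Put $\theta=\sqrt{2r}$, so that $(r+\theta^2/2)/\theta=\sqrt{2r}$. Let $s$ be the Huber score with threshold $t\to\infty$. Its variance is $\sigma(s)^2=1+O(\phi(t))$. Since $\zeta\ge1$,
$$\mathbb Ee^{\theta s}\le e^{\theta^2/2}-2\int_t^\infty\cosh(\theta y)\phi(y)\,dy+\frac{2\phi(t)\cosh\theta t}t=e^{\theta^2/2}-(\theta+o(1))\frac{e^{\theta t}\phi(t)}{t^2}.$$
Here we used $\int_t^\infty e^{\theta y}\phi(y)\,dy=e^{\theta t}\phi(t)\big(\frac1{t-\theta}+O(t^{-3})\big)$. For large $t$, this gain exceeds the $O(\phi(t))$ loss in variance. This proves the first claim.

For the second, the logistic score has $\mathbb Ee^{\theta s}\le e^\theta/(2\theta)$. Take $\theta=e^{1+r}/2$. ∎

*Proof of Theorem 2.* Here $\Delta_\infty/\Delta_2=h^{-1/2}\to0$, so Corollary 12 applies. Its supremum is attained at a vector with $h$ nonzero entries. There, $\rho_\ell(X_{\mathbf v})=h\rho_{\ell/h}(s)=(1+o(1))h\rho_r(s)$, uniformly in $s$. This gives the formula for $\mathrm{opt}$.

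If $r\ge2-\gamma$, then (3), (5) and Lemma 14 give $V(r)\ge2$, and $s_0$ attains this value. This is item 1. Item 3 follows from (1) and Lemma 16.

For item 2, apply the construction of Proposition 11 to private Laplace noise of variance $\sigma^2$. Step 1 changes the density at the median by a factor $1-O(\eta)$. Steps 2–4 do not decrease the profile at $1/2$. So the resulting score has $\mathbb E|s|\ge(1-O(\eta))\sqrt2/\sigma$. By Jensen's inequality, $\mathbb Ee^{\theta s}\ge\cosh(\theta\,\mathbb E|s|)$, and hence $\rho_r(s)\ge\rho_r(s_0)\,\mathbb E|s|$. Letting $\eta\to0$ gives
$$\sigma^2\ge(2\rho_r(s_0)^2-o(1))\,h^2/\varepsilon^2.$$
Lemma 15 completes the proof. ∎

## 5 Huber vs other independent noise

### 5.1 The upper bound

Choose the threshold $t$ so that $p=1-t^2/2$. Equivalently,
$$(2-t^2)(2\Phi(t)-1)=2t\phi(t).$$
The left side minus the right side is about $+6\cdot10^{-4}$ at $1.175$ and $-7\cdot10^{-4}$ at $1.176$. We take a root between these values.

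Let $H$ be the unscaled Huber variable, with variance $\sigma_H^2$ and score $S$. The rescaled score $S^*=\sqrt2S/t$ belongs to Huber noise of variance
$$c_H=\sigma_H^2t^2/2=1+p-p^2\in(1.2133,\,1.2138).$$

**Lemma 17.** *If $\sigma(s)\le1$, then $\mathbb Ee^{\theta s}\ge\mathbb Ee^{\theta S^*}$ for all $\theta$.*

*Proof.* Put $\mu_n=\mathbb E(S/t)^{2n}$. By symmetry, it suffices to prove $\mathbb Es^{2n}\ge2^n\mu_n$ for all $n\ge1$. Integration by parts gives $\mathbb ES^{2n}=(2n-1)\mathbb E[S^{2n-2};|H|<t]$, that is, $\mu_n=(2n-1)(\mu_{n-1}-p)/t^2$. Hence
$$\mu_1=\tfrac12,\qquad\mu_2=\tfrac32(1-t^{-2})<0.4154,\qquad\mu_n\le\mu_3<0.39\quad(n\ge3).$$

Lemma 13 for the Gaussian density gives $\mathbb E[\xi s]\ge1$, where $\xi=\Phi^{-1}(U)$. By Hölder's inequality, $\mathbb Es^2\ge1=2\mu_1$ and
$$\mathbb Es^4\ge(\mathbb E|\xi|^{4/3})^{-3}=\frac{\pi^{3/2}}{4\Gamma(7/6)^3}>1.74>4\mu_2.$$

For $n\ge3$, put $a=1/(2n-1)\le1/5$. By (5) and Hölder's inequality,
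$$2^n\le\mathbb Es^{2n}\cdot(\mathbb Ew^{1+a})^{1/a}.$$
The last factor is a power mean of $w$ under the probability density $w$, so it increases with $a$. If $Y$ has the Gamma distribution of shape $11/5$, then
$$(\mathbb Ew^{6/5})^5=4^{-6}\,\Gamma(\tfrac{11}5)^5\big(\mathbb E(Y+2)^{6/5}\big)^5\le4^{-6}\,\Gamma(\tfrac{11}5)^5\big(\mathbb E(Y+2)\big)^4\,\mathbb E(Y+2)^2.$$
The two moments are $4.2$ and $19.84$, and $\Gamma(11/5)<1.102$. So this is less than $2.5$, and $\mathbb Es^{2n}\ge0.4\cdot2^n>2^n\mu_n$. ∎

*Proof of Theorem 4, first part.* Take the scores from Proposition 11. By Lemma 17, replacing each $s_j$ by $S^*/((1+\eta)\sigma_j)$ does not increase $\rho_\ell(X_{\mathbf v})$. So Huber noise with variances $1.214\,\sigma_j^2$ has
$$\rho_\ell(X_{\mathbf v})\le(1+\eta)^2\sqrt{c_H/1.214}\;\varepsilon.$$
For small $\eta$ this is at most $(1-\eta)\varepsilon$, and Proposition 9 applies. ∎

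### 5.2 The lower bound

**Lemma 18.** *If a score satisfies $\|s\|_\infty\le\sqrt2$ and $\mathbb Es^2\le1$, then $\sigma(s)^2>1.2103$.*

*Proof.* Put $\tilde s=ts/\sqrt2$ and $D=\tilde s-S$. Then $|\tilde s|\le t$ and $\mathbb E\tilde s^2\le\mathbb ES^2$.

We apply Lemma 13 to the Huber density. On $[-t,t]$ its Stein kernel is $\tau(x)=1+t^{-2}e^{(x^2-t^2)/2}$. This exceeds $1.36$ and has oscillation below $0.362$. Put $\lambda=\psi(t)/t>1.36$, and write
$$\psi(H)=\lambda S+e_{\rm in}+e_{\rm out},$$
where $e_{\rm in}$ is supported on $|H|\le t$ and $e_{\rm out}$ on $|H|>t$. We bound the three contributions to $\mathbb E[\psi(H)D]$.

- The second-moment constraint gives $\mathbb E[SD]\le-\frac12\mathbb ED^2$.
- The term $e_{\rm out}$ has the sign of $H$, and $|\tilde s|\le t=|S|$ on its support. So $e_{\rm out}D\le0$.
- The function $\psi(x)-\lambda x$ vanishes at $0$ and $\pm t$, so $|e_{\rm in}|\le0.362\,|H|(t-|H|)/t$ on its support. The density of $|H|$ is below $0.8$. Hence $\mathbb Ee_{\rm in}^2\le0.8\cdot0.362^2\,t^3/30<0.0057$.

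It follows that
$$\mathbb E[\psi(H)D]\le\mathbb E\big[e_{\rm in}D-\tfrac\lambda2D^2\big]\le\frac{\mathbb Ee_{\rm in}^2}{2\lambda}<0.0021.$$
Since $\mathbb E[\psi(H)S]=\sigma_H^2>1.75$, Lemma 13 gives $\sigma(\tilde s)\ge\sigma_H/1.0012$. Thus $\sigma(s)^2\ge c_H/1.0012^2>1.2103$. ∎

*Proof of Theorem 4, second part.* Suppose such distributions exist along a subsequence. Put $c=1.21$ and $h=\lceil\ell^2\rceil$. Laplace noise gives $\mathrm{opt}(K_1,\varepsilon,\delta)\le2/\varepsilon^2$, and (1) gives $\mathrm{opt}(K_2,\varepsilon,\delta)\le(2+o(1))\ell h/\varepsilon^2$.

Both noises are wide, because $\varepsilon\to0$. They are rescalings of one law, so Proposition 11 yields a single score $s$ with $\sigma(s)\le1+\eta$ and
$$\rho_\ell(s)\le(1+\eta)\sqrt{2c},\qquad\rho_r(s)\le(1+2\eta)\sqrt{2cr},\quad\text{where }r=\ell/h\to0.$$
Once $\ell\ge\ln N$, we may apply (3) with the uniform density on the last of the $N$ intervals. This gives $\|s\|_\infty\le\rho_\ell(s)$.

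Next use the density $1+as$, with $a=(1-\eta)\sqrt{2r/\mathbb Es^2}$. We have $|s|\le B$ and $\mathbb Es^2\ge\sigma(s)^{-2}$, so $a\|s\|_\infty\to0$. The entropy is therefore $(1+o(1))a^2\mathbb Es^2/2\le r$, and (3) gives $\rho_r(s)\ge(1-\eta)\sqrt{2r\,\mathbb Es^2}$.

Thus $\|s\|_\infty^2\le(1+O(\eta))2c$ and $\mathbb Es^2\le(1+O(\eta))c$. After rescaling, Lemma 18 gives $(1+O(\eta))c>1.2103$. This is false for small $\eta$. ∎

## 6 Lower bound for all mechanisms on histograms

*Proof of Theorem 5.* Theorem 2 gives the upper bound. For the lower bound, fix $h,\varepsilon,\delta$ and a number $m>\liminf_d\mathrm{err}_d$.

*Additive noise.* For infinitely many $d$, there is a private mechanism $\mathcal M$ with error at most $m$. Draw $\mathbf X$ uniformly from $\{1,\dots,n\}^d$, where $n\ge h/\delta$, and put $\mathbf Z=\mathcal M(\mathbf X)-\mathbf X$. Let $\mathbf v$ be plus or minus the indicator of $h$ bins. The law of $\mathcal M(\mathbf X+\mathbf v)-\mathbf X$ is within total variation distance $h/n$ of the law of $\mathbf Z+\mathbf v$. So privacy of $\mathcal M$ gives
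$$\mathbb EF(\mathbf Z+\mathbf v)\le e^\varepsilon\,\mathbb EF(\mathbf Z)+2\delta\qquad\text{for all measurable }0\le F\le1. \tag{8}$$
Randomly permuting the coordinates preserves (8) for all such $\mathbf v$. It also makes $\mathbf Z$ exchangeable, with $\mathbb EZ_1^2\le m$.

*Infinitely many bins.* By tightness, a subsequence converges in finite-dimensional distributions to an infinite exchangeable sequence $\mathbf Z$ with $\mathbb EZ_1^2\le m$. Let $\mathbf v_\pm$ be plus or minus the indicator of the first $h$ bins. Inequality (8) for $\mathbf v_\pm$ passes to the limit when $F$ is a continuous function of finitely many coordinates. It extends to all measurable $F$ by $L^1$ approximation under the sum of the two laws.

*Conditional independence.* By de Finetti's theorem, $\mathbf Z$ is i.i.d. conditionally on the almost sure limit $\nu$ of its empirical distributions. Changing $h$ coordinates does not change $\nu$, so the test $F$ may depend on $\nu$.

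Let $\delta_\pm(\nu)$ be the least additive term for which the privacy inequality holds for noise $\nu^{\otimes h}$ and shift $\mathbf v_\pm$. Taking the likelihood-ratio test for each $\nu$ in (8) gives $\mathbb E\delta_\pm(\nu)\le2\delta$. By Markov's inequality, $\nu^{\otimes h}$ is $(\varepsilon,h\delta)$-private for $\{\mathbf v_+,\mathbf v_-\}$ with probability at least $1-4/h$. Hence
$$m\ge\mathbb E\operatorname{Var}(\nu)\ge(1-4/h)\,\mathrm{opt}(\{\mathbf v_+,\mathbf v_-\},\varepsilon,h\delta).$$
Since $\ln(\varepsilon/(h\delta))/h\to r$, Theorem 2 completes the proof. ∎

## 7 Discussion

The expectation in [5] that neither Laplace nor Gaussian noise is always best is confirmed on their own factorization: for $\delta=T^{-c}$ with $0<c<0.483$, both are beaten. For the customary choice $\delta\le1/T$, no i.i.d. noise improves the leading constant of their mechanism.

Our results give no useful rate of convergence, and lower-order terms matter for small $h$. Gilani et al. [14] report gains over Laplace noise at $h=10$ and $\delta=10^{-6}$, where $\ell/h$ is close to $2-\gamma$. It would be interesting to find the width of the transition, and a closed form for $V$ below the threshold.

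Independence cannot be dropped for every $K$. When $K$ is the whole cube, correlated noise beats Laplace noise even at $\delta=0$ [18]. Theorem 5 shows that this advantage disappears for sufficiently sparse histograms. We do not know how many bins are needed.
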